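# A Short Analysis of Approximate Principal Direction Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the diameter reduction theorem of McCartin-Lim, McGregor and Wang for *approximate principal direction trees* (APD trees). We measure a splitting direction by the mean distance between projected points, rather than by their variance. For the APD rule this quantity is an average of absolute values of Gaussians, so one application each of Jensen's and Markov's inequalities completes the analysis.

The resulting bound is also stronger. It shows that a) the factor $(d-1)^{2/(2t+1)}$ lost by the original theorem, for $t$ power iterations and intrinsic dimension $d$, can be deleted, and hence b) one iteration, rather than $O(\log d)$, attains the guarantee of PCA trees.

## 1. Introduction

A *spatial partition tree* repeatedly cuts a data set in two, and a good cut is one that reduces the average distance between points on the same side. Several well-known trees cut at the median along a direction $p$. Random-projection (RP) trees (Dasgupta & Freund, 2008) pick $p$ at random. PCA trees (Verma et al., 2009) use the top eigenvector of the covariance matrix $C$. APD trees (McCartin-Lim et al., 2012) lie in between: they multiply a random vector $t$ times by $C$.

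The main theorem of McCartin-Lim et al. says that an APD cut achieves the PCA guarantee up to a factor $(d-1)^{2/(2t+1)}$. Their proof, the only one we know of, bounds the variance $p^TCp$ from below. It writes the variance as a ratio of weighted $\chi^2$ sums, controls that ratio by a case analysis, truncates the spectrum, and minimizes over the remaining eigenvalues. It then converts variance into diameter reduction by invoking a variant of a proposition of Verma et al.

**A First-Moment Analysis.** The gain of a median cut is governed by a first moment, the average of $|z\cdot p|$ over differences $z$ of data points. We estimate it directly. Before normalization, the APD direction is $C^tg$ for a Gaussian vector $g$, and

$$z\cdot C^tg=(C^tz)\cdot g .$$

So we let the power iterations act on the *data*, and we only need the vectors $C^tz$ to be long on average. That takes one line of Cauchy–Schwarz. No case analysis, truncation or optimization is needed, and the proof relies on no result from the papers above.

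**Earlier Work.** Proposition 4.1, which relates the gain of a cut to a first moment, is essentially in Dasgupta & Freund (2008) and Verma et al. (2009). The latter authors then bound the first moment of the projected data by its second moment divided by its maximum. Lemma 4.1 adapts that device by applying it to vectors, before projecting. Lemma 4.2 is, up to its constant, an easy special case of known small-ball estimates for seminorms (see Latała, 1998). First moments also replace variance in robust PCA (McCoy & Tropp, 2011). Our contribution is the direct route from these ingredients to the APD guarantee, and the sharper bound it yields.

**Outline.** Section 2 fixes notation. Section 3 describes the splitting rule and states the theorem, and Section 4 proves it.

## 2. Preliminary Definitions

### 2.1. Average Diameter

Let $S\subset\mathbb R^D$ be a set of $n\ge2$ points, translated to have mean $0$. We write $\operatorname{avg}$ for an average over the differences $z=x-y$:

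$$\operatorname{avg} f(z)=\frac1{n^2}\sum_{x,y\in S}f(x-y).$$

**Definition 2.1** (Diameters). *The diameter and average diameter of $S$ are given by*

$$\Delta(S)=\max_{x,y\in S}\|x-y\|,\qquad \Delta_a^2(S)=\operatorname{avg}\|z\|^2 .$$

*For a partition $\{S_1,S_2\}$ with weights $w_i=|S_i|/n$, let*

$$\Delta_a^2(S_1,S_2)=w_1\Delta_a^2(S_1)+w_2\Delta_a^2(S_2).$$

*The gain of the partition is $G=\Delta_a^2(S)-\Delta_a^2(S_1,S_2)$.*

### 2.2. Local Covariance Dimension

Let $C=\frac1n\sum_{x\in S}xx^T$ be the covariance matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_D\ge0$. Expanding $(x-y)(x-y)^T$ gives

$$\operatorname{avg} zz^T=2C,\qquad\text{and so}\qquad \Delta_a^2(S)=2\operatorname{tr}C. \tag{1}$$

**Definition 2.2** (Local Covariance Dimension). *The set $S$ has local covariance dimension $(d,\varepsilon)$ if $\lambda_1+\dots+\lambda_d\ge(1-\varepsilon)\operatorname{tr}C$.*

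Throughout, $k=(\lambda_1+\dots+\lambda_d)/\lambda_1$.

## 3. The APD Construction

### 3.1. The Splitting Rule

The tree has a fixed parameter $c\ge1$. It cuts $S$ by a hyperplane when $S$ has *no outliers*, meaning that

$$\Delta^2(S)\le c\,\Delta_a^2(S).$$

The main theorem concerns this case. Given a unit vector $p$, let $m$ be the median of the numbers $x\cdot p$ for $x\in S$. For even $n$, this is the midpoint of the two middle values. The cut is

$$S_1=\{x\in S: x\cdot p\le m\},\qquad S_2=S\setminus S_1 .$$

The APD rule applies $t\ge1$ power iterations to a uniformly random direction. This is the range of $t$ in the original analysis (McCartin-Lim et al., 2012, Theorem 4.1); taking $t=0$ gives the RP rule instead. A standard Gaussian vector has a uniformly random direction, so we may write

$$p=\frac{C^tg}{\|C^tg\|},\qquad g\sim N(0,I_D).$$

Almost surely, $p$ is well defined and the projections $x\cdot p$ are distinct. Indeed, each nonzero difference $z$ lies in the span of $S$, which is the range of the symmetric matrix $C$. Hence $C^tz\neq0$, and $(C^tz)\cdot g\ne0$ almost surely.

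### 3.2. Comparison between guarantees

For context, here are the known bounds. Neither is used in our proof.

**Proposition 3.1.** *Let $S$ have no outliers and local covariance dimension $(d,c_1)$.*

1. **PCA rule** (Verma et al., 2009): *for suitable constants $c_1,c_2\in(0,1)$,*
$$\Delta_a^2(S_1,S_2)<(1-c_2/k^2)\,\Delta_a^2(S).$$
2. **APD rule** (McCartin-Lim et al., 2012, Theorem 3.2): *for all $c_1,\delta\in(0,1)$ there is a constant $c_2\in(0,1)$ such that, for $d\ge2$, with probability at least $1-\delta$,*
$$\Delta_a^2(S_1,S_2)<\left(1-\frac{c_2}{k^2(d-1)^{2/(2t+1)}}\right)\Delta_a^2(S).$$

We prove the second statement in a stronger form.

**Theorem 3.1** (Main Result). *Let $c_1,\delta\in(0,1)$, and suppose that*

1. *$S$ has no outliers and has local covariance dimension $(d,c_1)$, and*
2. *$S$ is cut by the APD rule with $t\ge1$ iterations.*

*Then with probability at least $1-\delta$,*

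$$\Delta_a^2(S_1,S_2)<\left(1-\frac{c_2}{k^2}\right)\Delta_a^2(S),\qquad\text{where}\quad c_2=\frac{\delta^3(1-c_1)^2}{128\,c}.$$

This implies the original theorem because $(d-1)^{2/(2t+1)}\ge1$. The dependence on $\delta$ and $c_1$ improves as well: for fixed $c$, the original proof gives $c_2$ of order $\delta^8(1-c_1)^4$.

## 4. Theoretical Analysis

Rescaling $S$ changes neither the hypotheses nor the conclusion of the theorem, so we assume $\lambda_1=1$. We abbreviate $\Delta=\Delta(S)$ and set

$$\tau=\mathbb E\|C^tg\|^2=\operatorname{tr}C^{2t}\ge1 .$$

The quantity we analyze is the mean distance between projected points,

$$L(q)=\operatorname{avg}|z\cdot q| .$$

We first show that it controls the gain.

**Proposition 4.1.** *If $p$ is a unit vector and the projections $x\cdot p$ are distinct, then the median cut along $p$ has gain $G\ge L(p)^2/4$.*

*Proof.* Since $|S_1|=\lceil n/2\rceil$, we have $w_2\le w_1\le2w_2$. Let $\mu_i$ be the mean of $S_i$ and let $v=\mu_2-\mu_1$. As $S$ has mean $0$, we have $\mu_1=-w_2v$ and $\mu_2=w_1v$. Expanding squares gives $\Delta_a^2(S_i)=\frac2{|S_i|}\sum_{x\in S_i}\|x\|^2-2\|\mu_i\|^2$, and therefore

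$$G=2w_1\|\mu_1\|^2+2w_2\|\mu_2\|^2=2w_1w_2\|v\|^2\ge w_1^2\|v\|^2 .$$

On the other hand, $|(x-y)\cdot p|\le|x\cdot p-m|+|y\cdot p-m|$ and $\mu_1\cdot p\le m\le\mu_2\cdot p$, so

$$\frac{L(p)}2\le\frac1n\sum_{x\in S}|x\cdot p-m| = w_1(m-\mu_1\cdot p)+w_2(\mu_2\cdot p-m)\le w_1\,v\cdot p\le w_1\|v\|.\qquad\square$$

We bound $L(C^tg)=\operatorname{avg}|(C^tz)\cdot g|$ with two lemmas. The first says that the vectors $C^tz$ are long on average.

**Lemma 4.1.** $\operatorname{avg}\|C^tz\|\ge2\tau/\Delta$.

*Proof.* By $\|z\|\le\Delta$, Cauchy–Schwarz and Eq. 1,

$$\Delta\cdot\operatorname{avg}\|C^tz\|\ \ge\ \operatorname{avg} z^TC^tz\ =\ 2\operatorname{tr}C^{t+1}\ \ge\ 2\operatorname{tr}C^{2t}.$$

The last step holds because all eigenvalues lie in $[0,1]$ and $t+1\le2t$. $\square$

The second says that a Gaussian projection rarely loses most of the total length of a family of vectors.

**Lemma 4.2.** *For any $u_1,\dots,u_N\in\mathbb R^D$, not all zero, and any $\eta>0$,*

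$$\mathbb P\Big[\sum_j|u_j\cdot g|\le\eta\sum_j\|u_j\|\Big]\le2\eta .$$

*Proof.* Discard the zero vectors, and put $\theta_j=\|u_j\|/\sum_i\|u_i\|$ and $\gamma_j=|u_j\cdot g|/\|u_j\|$. Each $\gamma_j$ is the absolute value of a standard normal variable, so its density is at most $\sqrt{2/\pi}<1$. The function $\phi(r)=\max(0,2-r/\eta)$ is convex, nonnegative, and at least $1$ on $[0,\eta]$. By Jensen's inequality for the weights $\theta_j$,

$$\mathbb P\Big[\sum_j\theta_j\gamma_j\le\eta\Big]\le\mathbb E\,\phi\Big(\sum_j\theta_j\gamma_j\Big)\le\sum_j\theta_j\,\mathbb E\,\phi(\gamma_j)\le\int_0^\infty\phi(r)\,dr=2\eta.\qquad\square$$

*Proof of Theorem 3.1.* Each of the inequalities

$$L(C^tg)>\frac{\delta\tau}{2\Delta},\qquad\qquad\|C^tg\|^2\le\frac{2\tau}\delta$$

fails with probability at most $\delta/2$. For the first, apply Lemma 4.2 to the vectors $C^tz$ with $\eta=\delta/4$, and then Lemma 4.1. For the second, apply Markov's inequality. When both hold, Proposition 4.1 gives

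$$G\ \ge\ \frac{L(C^tg)^2}{4\|C^tg\|^2}\ >\ \frac{\delta^3\tau}{32\,\Delta^2}.$$

By hypothesis, $\Delta^2\le c\,\Delta_a^2(S)$ and $\Delta_a^2(S)=2\operatorname{tr}C\le2k/(1-c_1)$. Hence

$$\frac G{\Delta_a^2(S)}\ >\ \frac{\delta^3\tau}{32\,c\,\Delta_a^4(S)}\ \ge\ \frac{c_2\,\tau}{k^2}\ \ge\ \frac{c_2}{k^2}.\qquad\square$$

Two remarks put the argument in context.

**One iteration also gives the RP rate.** For $t=1$ we have $\tau\ge\sum_{i\le d}\lambda_i^2\ge k^2/d$. The last display then gives a relative gain greater than $c_2/\min(k^2,d)$ with probability at least $1-\delta$. This matches both the PCA rate $1/k^2$ and the RP rate $1/d$ of Dasgupta & Freund (2008).

**A sharper variance bound would not suffice.** Take $D=d$, $\lambda_1=1$ and $\lambda_2=\dots=\lambda_d=a$, where $a=(d-1)^{-1/(2t+1)}$. Write $g$ in an eigenbasis and let $M$ be the mean of $g_2^2,\dots,g_d^2$. Then

$$p^TCp=\frac{g_1^2+M}{g_1^2+M/a}\le a\left(1+\frac{g_1^2}M\right),$$

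which is typically $O(a)$. So the variance really does lose the factor $a$ whose square appears in the original theorem. Theorem 3.1 shows that the diameter guarantee need not inherit this loss.

## 5. Conclusion

We derived the APD guarantee from a bound on the gain of a median cut, a trace inequality, and a one-dimensional Gaussian estimate. Working with a first moment shortens the proof and shows that the PCA guarantee holds from the first power iteration onward.
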